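# How Much Calibration Data Does Robust Recourse Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse whose score clears the decision threshold by $\tau$ survives every model update that changes scores by at most $\tau$. Calibration data have been proposed as a way to offer cheaper recourses to users who tolerate an invalidation rate $\gamma$. We determine how much data this takes in the worst case, for Euclidean cost and with rates averaged over applicants. 1) We construct truncated Gaussian populations in dimension $d+1$, a logistic model, and updates with $O(kd)$ parameters that change no score on the population's support. Here $k$ is large and $\log(k/\gamma)\ll\sqrt d$. Below order $kd/(\gamma\log^2(k/\gamma))$ calibration points, every method with invalidation rate at most $\gamma$ must pay the full margin, move a distance of order $\sqrt d/\log(k/\gamma)$, or give up, for all but about a $\gamma$ fraction of applicants. Yet robust recourse costs almost nothing extra when these populations are known. 2) We give an algorithm, not computationally efficient, that attains this low cost with $\tilde O(kd/\gamma)$ points. For classes of $2^p$ updates, with $\log(d/\gamma)\ll p$ and $\log(p/\gamma)\ll\sqrt d$, the worst-case threshold is $\Theta(p/\gamma)$.

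## 1 Introduction

A bank that turns down a loan application may tell the applicant what to change (Wachter et al., 2017). By the time the applicant returns, the bank may have replaced its model, and the advice may no longer work (Rawal et al., 2021; Upadhyay et al., 2021). If the update moves each score by at most $\tau$, the bank can ask the applicant to clear the threshold by $\tau$. This margin can be expensive, and for a high threshold it can be unattainable.

The paper *Robust Algorithmic Recourse Design Under Model Shifts*, which we call the PiRR paper after its algorithm, proposes a middle way. It computes a conformal bound on the invalidation rate from a calibration set, and then minimizes cost while keeping that bound below a level $\gamma$ chosen by the user. It leaves tighter bounds as future work. We ask how far any method of this kind can go.

There are two challenges: 1) a lower bound must cover all methods, including those that learn where the data lie and stay there; and 2) it must hold on populations that do admit cheap robust recourse, since otherwise it says nothing about the value of data.

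We meet both with a Gaussian population confined to a hidden polyhedron that narrows slightly as the score increases. The update adds an eligibility test that every accepted member of the population already passes. Some rejected applicants fail this test. Until the calibration set is very large, a method can neither identify these applicants nor find a short move that helps them.

The resulting trade-off has two regimes. Let $\Delta<\infty$ be the extra cost of the full margin, and let the dimension be high. Below a threshold sample size, the minimax extra cost is $(1-\gamma)\Delta$, up to an arbitrarily small error. A lottery that ignores the data attains it. Above the threshold, the extra cost on the same populations is arbitrarily small. We locate the threshold up to logarithmic factors for polyhedral updates, and up to constant factors for the hardest finite classes. The construction also shows that the bounds of the PiRR paper do not hold for arbitrary recourses, even when its likelihood ratio is known exactly.

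## 2 Background and Related Work

The published results used in the proofs are stated in Appendix A.

**Limits of robust recourse:** Rawal et al. (2021) and Upadhyay et al. (2021) give lower bounds on the invalidation of recourses that ignore model shifts. Hamman et al. (2023) show that any given recourse is invalidated by some similar model chosen to target it. Pawelczyk et al. (2020) compare the costs of data-supported and unconstrained recourse given an exact generative model, and expect estimation to widen the difference. Our results quantify such an effect. Yueksel (2026) proves minimax bounds for rules with few queries to a fixed model. We know of no earlier matching bounds on the calibration sample size for recourse under model updates.

**Conformal recourse:** Bilkhoo et al. (2025) point out that a generated recourse need not be exchangeable with calibration data. They respond with localized guarantees, since distribution-free conditional coverage is impossible (Vovk, 2012; Barber et al., 2021). Those impossibility results concern conditional guarantees over unrestricted distributions. Our lower bound concerns an average guarantee over log-concave populations.

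**Techniques:** Our polyhedra are variants of the random bodies of Nazarov (2003), which underlie lower bounds for learning and testing convex sets (Klivans et al., 2008; Chen et al., 2024). Hardness of learning does not settle our question, because a recourse method already holds a point of the body and needs only one nearby point. We also use planting (Achlioptas & Coja-Oghlan, 2008) and a change of measure familiar from adaptive data analysis (Russo & Zou, 2016). Our algorithm combines the symmetrization of full conformal prediction (Vovk et al., 2005) with the optimal transport view of recourse (Ehyaei et al., 2024).

## 3 Problem Formulation

The current classifier is $f=\mathbf 1\{h\ge\eta\}$, where $h:\mathbb R^{d+1}\to[0,1]$ is continuous and $\eta\in(1/2,1)$. The update is $f'=\mathbf 1\{h'\ge\eta\}$, where $h'$ is an unknown member of a known class $\mathcal H$ of continuous scores. We keep the shift assumption of the PiRR paper, with $\tau>0$.

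**Assumption 1.** Every $h'\in\mathcal H$ satisfies $|h'(x)-h(x)|\le\tau$ for all $x$.

A population $P$ is a feature distribution with finite mean and $0<P(f=1)<1$. Write $P_+$ and $P_-$ for its conditional laws given $f=1$ and $f=0$. The calibration set $\mathcal D\sim P^n$ and the applicant $x_0\sim P_-$ are independent.

**Definition 2.** A *rule* is a measurable function of $\mathcal D$, $x_0$ and an independent random seed $\xi$. It either returns $x^{\rm CF}$ with $f(x^{\rm CF})=1$, at Euclidean cost $\|x^{\rm CF}-x_0\|$, or abstains, at infinite cost. Its invalidation rate on the instance $(P,h')$ is
$$r_{\rm ivd}=\mathbb P\big(\text{a recourse is returned and } f'(x^{\rm CF})=0\big).$$
The rule is *$\gamma$-valid* for $\mathcal H$ if $r_{\rm ivd}\le\gamma$ whenever $h'\in\mathcal H$ and $P_+(f'=0)=0$.

*Remark.* This is a weak requirement, which strengthens the lower bound. A guarantee for each individual recourse implies it by averaging. Moreover, it concerns only updates under which nobody in the population loses approval.

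**Definition 3.** Let $C_{\min}(P)=\mathbb E\,\mathrm{dist}(x_0,\{f=1\})$ be the cost of non-robust recourse. With $\mathcal T_1$ the 1-Wasserstein distance and $\kappa\ge1$, let
$$C_\kappa(P)=\min\{\mathcal T_1(P_-,\nu):\nu\text{ a probability measure with }\nu\le\kappa P_+\}.$$
The population is *$\delta$-benign* if $P(f=1)\in[1/4,3/4]$ and $C_{2/\delta}(P)\le C_{\min}(P)+9\delta$.

*Remark.* The minimum exists by weak compactness. Recourses with law $\nu\le\kappa P_+$ have invalidation rate at most $\kappa P_+(f'=0)$. Thus a designer who knows a benign population obtains robustness almost for free.

The lower bounds use a logistic model. Write $x=(t,z)\in\mathbb R\times\mathbb R^d$ and set
$$h(x)=\sigma(t),\qquad \sigma(t)=\frac{\eta e^t}{1-\eta+\eta e^t}.$$
Then $f(x)=1$ exactly when $t\ge0$. The full margin costs an extra $\Delta=\sigma^{-1}(\eta+\tau)$, where $\Delta=\infty$ if $\eta+\tau\ge1$. Let $\mathcal H_k$ consist of the updates
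$$h'(x)=\max\big\{h(x)-\tau,\ \sigma(\min\{t,A_1(x),\dots,A_{2k}(x)\})\big\},\qquad A_j\text{ affine}.\tag{1}$$
These satisfy Assumption 1 and have $O(kd)$ parameters.

We study two questions: 1) *How large must $n$ be before a valid rule can avoid the full margin?* 2) *How large an $n$ suffices to attain $C_\kappa(P)$?*

## 4 Lower Bounds on Recourse Invalidation

Fix $\delta\in(0,1/10]$. Let $c>0$ be sufficiently small in terms of $\delta$ alone. Let $\gamma\in(0,1)$ and the integers $k,d,n$ satisfy
$$k\ge\frac1c,\qquad \ell:=\log\frac k\gamma\le c\sqrt d,\qquad n\le\frac{c\,kd}{\gamma\ell^2}.\tag{2}$$
Put $R=c\sqrt d/\ell\ge1$. We call a recourse *cheap* if
$$h(x^{\rm CF})<\eta+\tau\quad\text{and}\quad\|x^{\rm CF}-x_0\|\le R.$$

Constants in $O(\cdot)$ may depend on $\delta$. The term $o(1)$ tends to zero as $c\to0$ with $\delta$ fixed, uniformly over (2) and over all rules. We write $o(\gamma)$ for $\gamma\cdot o(1)$.

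Let $N$ be the standard Gaussian measure on $\mathbb R^d$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. The instances are built in three steps.

1. Set $b=\delta^4/4$, $\theta=4\gamma/\delta^2$ and $\lambda=\theta/b$. Define $r$ by $2k\bar\Phi(r)=\lambda$. Put $a=b/r$ and $s_t=r-at$.
2. Let $\mu$ be $\mathcal N(0,I_d/d)$ conditioned on the unit ball. For $W=(u_1,\dots,u_k)$ with all $\|u_i\|\le1$, define
$$\|z\|_W=\max_i|\langle u_i,z\rangle|,\qquad K_W=\{(t,z):|t|\le1,\ \|z\|_W\le s_t\}.$$
3. Let $G$ be $\mathcal N(\theta,1)\otimes N$ conditioned on $|t|\le1$, and let $G_-=G(\cdot\mid t<0)$. The instance indexed by $W$ is
$$P_W=G(\cdot\mid K_W),\qquad h'_W=\max\Big\{h-\tau,\ \sigma\Big(\min\Big\{t,\frac{r-\|z\|_W}{a}\Big\}\Big)\Big\}.$$

Then $h'_W\in\mathcal H_k$, and $h'_W=h$ on $K_W$. If $\eta\le h(x)<\eta+\tau$, then
$$f'_W(x)=0\iff\|z\|_W>r.\tag{3}$$

*Remark.* If labels are Bernoulli with mean $h(x)$, both models are exact conditional probabilities under $P_W$. Giving a rule these labels, or the updated scores on $\mathcal D$, adds nothing, because it can simulate them.

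We first estimate
$$\psi_W(t)=N\{z:\|z\|_W\le s_t\},\qquad \pi_t(z)=\mu^k\{W:\|z\|_W\le s_t\}.$$

**Lemma 4.** *The set $T=\{z:|\|z\|-\sqrt d|\le c^{-1/2}\}$ has $N(T)\ge1-2c$. Uniformly over $|t|\le1$, all $W$, and $z\in T$,*
$$\psi_W(t)\ge e^{-2\lambda},\qquad \pi_t(z)=\exp\big(-\lambda e^{bt}+o(\gamma)\big).$$

Under a reference law $\mathbb P_0$, draw $W\sim\mu^k$, $\mathcal D\sim G^n$, $x_0=(t_0,z_0)\sim G_-$ and $\xi$ independently. Define
$$\mathbb Q'=\mathbb P_0(\cdot\mid\mathcal D\subset K_W),\qquad \mathbb Q=\mathbb Q'(\cdot\mid x_0\in K_W).$$
Under $\mathbb Q$ and given $W$, the rule's input has exactly the law of Section 3 with population $P_W$. The next lemma shows that a group of applicants selected using the data behaves as if it were independent of $W$.

**Lemma 5.** *For measurable $\omega(\mathcal D,x)\in[0,1]$ and $v(t)\in[-1,1]$, uniformly in both,*
$$\mathbb E_{\mathbb Q'}\left|\int\omega(\mathcal D,x)\Big(\mathbf 1\{\|z\|_W\le s_{v(t)}\}-\pi_{v(t)}(z)\Big)G_-(dx)\right|=o(\gamma).$$

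**Lemma 6.** *There is a set $\mathcal G$ with $\mathbb Q(W\notin\mathcal G)=o(\gamma)$ such that, for every $W\in\mathcal G$, the population $P_W$ is $\delta$-benign and $(P_W)_-(t>-\delta)\le2\delta$.*

We can now state the main lower bound.

**Theorem 7.** *For every $\delta\in(0,1/10]$ there is $c>0$ with the following property. Under (2), there is a distribution $\Pi$ over instances $(P_W,h'_W)$ with $\delta$-benign populations such that every rule satisfies*
$$\mathbb E_\Pi\,r_{\rm ivd}\ \ge\ \frac{\gamma}{\gamma+\delta}\Big(\mathbb E_\Pi\,\mathbb P(\text{a cheap recourse is returned})-3\delta\Big).\tag{4}$$
*In particular, every $\gamma$-valid rule for $\mathcal H_k$ returns a cheap recourse with probability at most $\gamma+4\delta$ on one of these populations.*

*Remark.* The radius $R$ has the right order for this family. The point $(0,\frac r{r+a}z_0)$ always lies in $K_W$ and has expected cost $O(\sqrt d/\ell)$. When $\Delta=\infty$ and $\gamma\le1/2$, the minimax cost of a valid rule on the support of $\Pi$ is therefore $\Theta(\sqrt d/\ell)$. A designer who knows the population pays less than $2$.

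A finite subfamily gives a sample size bound with no logarithmic factor.

**Theorem 8.** *For every $\delta\in(0,1/10]$ there is $c>0$ with the following property. Let the integer $p$ satisfy $p\ge c^{-1}\log(ed/\gamma)$ and $\log(p/\gamma)\le c\sqrt d$, and take $k=p$. There is a distribution $\Pi$ on at most $2^p$ instances $(P_W,h'_W)$ with $\delta$-benign populations such that (4) holds for every rule with $n\le cp/\gamma$.*

We write $\mathcal H^{(p)}$ for the updates of these instances. Next we turn to bounds computed for a given recourse.

**Corollary 9.** *Assume (2) with $\gamma=1/2$, and consider the minimum-cost recourse $x^{\rm CF}=(0,z_0)$. Some instance $(P_W,h'_W)$ with a $\delta$-benign population has $r_{\rm ivd}\ge1-5\delta$. Hence any statistic $r_u(\mathcal D,x_0,x^{\rm CF})$ that satisfies $\mathbb E r_u\ge r_{\rm ivd}$ on all these instances has $\mathbb E r_u\ge1-5\delta$ on that population, even if the model is never updated.*

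We compare this with Theorems 9 and 10 of the PiRR paper, taking $\tau<2\eta-1$, $n\ge1$ and Bernoulli labels with mean $h(x)$. The distribution of the nonconformity scores $S_i$ does not shift, so the exact likelihood-ratio envelopes are $\hat L=\hat U=1$. With these envelopes, the first bound equals
$$1-\frac{\#\{i:S_i\le1-\eta\}}{n+1},$$
and the second is no larger. Every accepted point with label $1$ has $S_i\le1-\eta$, and such points have probability at least $1/8$. So the first bound has mean at most $15/16$, which is below the true rate when $\delta<1/80$. The step that fails is in the proof of that paper's Proposition 7, where the recourse's score is treated as a draw from the shifted population.

Unlike the targeted update of Hamman et al. (2023), our update is drawn before the data and without knowledge of the rule. Randomizing the recourse therefore does not escape the bound.

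## 5 Recourse Generation with a Finite-Sample Guarantee

This section allows any continuous $h$. It also allows updates that revoke some approvals, namely $P_+(f'=0)\le\epsilon$ for a known $\epsilon$.

The algorithm treats the rejected calibration points as additional applicants. It gives recourses to the whole group, in such a way that no update compatible with the data invalidates many of them.

---

**Algorithm 1** Batch-calibrated recourse

**Input:** $\mathcal D$, applicant $x_0$, class $\mathcal H$, levels $\gamma$ and $\epsilon$.

1. Let $\mathcal D_+$ be the $n_+$ accepted calibration points. List $x_0$ and the rejected calibration points in uniformly random order as $x_1,\dots,x_m$. Let $J$ be the position of $x_0$.
2. Let $q$ be the least integer with $\mathbb P(\mathrm{Bin}(n_+,\epsilon)>q)\le\gamma/2$.
3. Let $\mathcal V$ be the set of updates in $\mathcal H$ that reject at most $q$ points of $\mathcal D_+$.
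4. Without using $J$, minimize $\sum_j\|y_j-x_j\|$ subject to $f(y_j)=1$ for all $j$ and
$$\#\{j:h'(y_j)<\eta\}\le\gamma m/2\quad\text{for all }h'\in\mathcal V.$$

**Output:** $x^{\rm CF}=y_J$. Abstain if the problem is infeasible.

---

The feasible set is closed, so a minimizer exists whenever it is nonempty. We assume a measurable choice of minimizer and measurable suprema over $\mathcal H$. This holds for finite classes, and for $\mathcal H_k$, where the problem is semialgebraic.

**Proposition 10.** *For every $n$, every $P$, and every $h'\in\mathcal H$ with $P_+(f'=0)\le\epsilon$, Algorithm 1 has $r_{\rm ivd}\le\gamma$.*

**Theorem 11.** *Let $V\ge1$ bound the VC dimension of the acceptance regions of $\mathcal H$. For $\kappa\ge1$ and $\beta\in(0,1)$, put $\alpha=\gamma/(12\kappa)$. Suppose that $\epsilon\le\alpha$, that $P(f=1)\in[1/4,3/4]$, and that*
$$n\ge\frac{c_1}{\alpha}\Big(\min\Big\{V\log\frac1\alpha,\ \log|\mathcal H|\Big\}+\log\frac2{\beta\gamma}\Big),$$
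*where $c_1$ is an absolute constant. Then Algorithm 1 returns a recourse on an event $\Omega$ of probability at least $1-\beta$, and*
$$\mathbb E\big[\|x^{\rm CF}-x_0\|\mathbf 1_\Omega\big]\le C_\kappa(P).$$
*For the logistic model with $\Delta<\infty$, it never abstains and its expected cost is at most $C_\kappa(P)+\beta\Delta$.*

## 6 The Cost–Robustness Trade-off

For the logistic model, define the minimax extra cost
$$\mathrm{Price}(n,\mathcal H)=\inf_{\gamma\text{-valid rules}}\ \sup_{P\ \delta\text{-benign}}\Big(\mathbb E\|x^{\rm CF}-x_0\|-C_{\min}(P)\Big).$$

**Theorem 12.** *For every $\delta\in(0,1/10]$ there are $c,c'>0$ with the following property. Let $\Delta<\infty$, $k\ge1/c$ and $(\Delta+1)\log(k/\gamma)\le c\sqrt d$. For the second row below, also let $p=k\ge c^{-1}\log(ed/\gamma)$.*

| Class $\mathcal H$ | $n_{\rm low}$ | $n_{\rm high}$ |
|---|---|---|
| $\mathcal H_k$ | $c\,kd/(\gamma\log^2(k/\gamma))$ | $c'kd\log k\,\log(2/\gamma)/\gamma$ |
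| $\mathcal H^{(p)}$ | $c\,p/\gamma$ | $c'p/\gamma$ |

1. *If $n\le n_{\rm low}$, then $(1-\gamma-4\delta)\Delta\le\mathrm{Price}(n,\mathcal H)\le(1-\gamma)\Delta$.*
2. *If $n\ge n_{\rm high}$, then $\mathrm{Price}(n,\mathcal H)\le\delta(9+\Delta)$. In the second row, this holds for every class of at most $2^p$ updates satisfying Assumption 1.*

*Remark.* For $\gamma\le1/2$ and $\delta$ small in terms of $\Delta$, the two regimes are separated by a constant gap. A model-agnostic method must be valid for every $\mathcal H_k$. Fix $\gamma,\delta,\Delta$ and take $k=\lfloor\gamma e^{c\sqrt d/(\Delta+1)}\rfloor$. Such a method then needs $e^{\Omega(\sqrt d)}$ calibration points to improve on $(1-\gamma)\Delta$ by more than $4\delta\Delta$ in the worst case.

## 7 Conclusion

In high dimension and in the worst case, calibration data begin to reduce the cost of robust recourse when their number reaches the complexity of the update class divided by $\gamma$. Before that point, a lottery between the boundary and the full margin is essentially optimal.

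These results concern Euclidean cost and average invalidation. The hard updates are not claimed to arise from any particular training algorithm. The constant $c$ deteriorates rapidly as $\delta$ decreases, so the bounds describe scaling and do not give practical sample sizes. Two problems remain open: closing the logarithmic gap for $\mathcal H_k$, and finding an efficient version of Algorithm 1.

# A Preliminaries

## A.1 Gaussian measures

**(G1)** For any vectors $u_i$ and $s>0$, we have $N\{\max_i|\langle u_i,z\rangle|\le s\}\ge\prod_iN\{|\langle u_i,z\rangle|\le s\}$ (Šidák, 1967).

**(G2)** Let $W$ have law $\mathcal N(0,I/d)$, in any dimension, conditioned on a convex set with nonempty interior. If $F$ is $\Lambda$-Lipschitz on that set, then $\mathbb Ee^{y(F-\mathbb EF)}\le e^{y^2\Lambda^2/(2d)}$ for all real $y$. Hence $\mathbb P(|F-\mathbb EF|\ge y)\le2e^{-dy^2/(2\Lambda^2)}$ for $y>0$ (see Bobkov & Ledoux, 2000).

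**(G3)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(G4)** Let $\nu_0,\nu_1$ have finite relative entropy $H$ with respect to $N$. Let $(Z_0,Z_1)$ be their optimal coupling for quadratic cost, and let $\nu_{1/2}$ be the law of $(Z_0+Z_1)/2$. Displacement convexity (McCann, 1997) gives
$$H(\nu_{1/2})\le\tfrac12H(\nu_0)+\tfrac12H(\nu_1)-\tfrac18\mathbb E\|Z_0-Z_1\|^2.$$

## A.2 VC classes

**(V1)** Intersections of $j$ halfspaces in $\mathbb R^D$ have VC dimension $O(jD\log(2j))$ (Blumer et al., 1989).

**(V2)** Given a probability measure, a class of VC dimension $V$, and $\zeta\in(0,1)$, some multiset of $(2V/\zeta)^{O(1)}$ support points approximates the probability of every set in the class within $\zeta$ (Vapnik & Chervonenkis, 1971).

**(V3)** Let $\alpha\le1/2$, and take an i.i.d. sample from $\nu$ of size at least $c_0(V\log(1/\alpha)+\log(2/\beta))/\alpha$, with $c_0$ absolute. With probability at least $1-\beta$, its empirical measure satisfies
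$$|\hat\nu(A)-\nu(A)|\le\tfrac12\max\{\nu(A),\alpha\}$$
for every $A$ in a given class of VC dimension at most $V$ (Li et al., 2001; Har-Peled & Sharir, 2011). For a finite class, Chernoff's inequality and a union bound replace $V\log(1/\alpha)$ by the logarithm of its size.

# B Proofs

## B.1 Proof of Lemma 4

As $c\to0$, both $\ell$ and $d$ tend to infinity. Also $\lambda=16\gamma/\delta^6=O(1)$ and $\bar\Phi(r)=8\delta^{-6}e^{-\ell}$. Since $\bar\Phi(s)\sim\phi(s)/s$, we have, uniformly for $|t|\le1$,
$$r^2=(2+o(1))\ell,\qquad 2k\bar\Phi(s)=(1+o(1))\lambda e^{bt}\quad\text{whenever }s=s_t+o(1/r).\tag{5}$$

For $z\sim N$, we have $\mathbb E(\|z\|-\sqrt d)^2\le\mathbb E(\|z\|^2-d)^2/d=2$. Markov's inequality gives $N(T)\ge1-2c$.

By (G1), $\|u_i\|\le1$, (5) and $e^b<3/2$,
$$\psi_W(t)\ge(1-2\bar\Phi(s_1))^k\ge e^{-2\lambda}.$$

Now fix $z\in T$, put $s=s_t\sqrt d/\|z\|$, and let $g\sim N$. Rotation invariance gives
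$$\mu\{|\langle u,z\rangle|>s_t\}=2\bar\Phi(s)\,\frac{\mathbb P(\|g\|^2\le d\mid|g_1|>s)}{\mathbb P(\|g\|^2\le d)}.$$
Here $r|s-s_t|=O(\ell c^{-1/2}/\sqrt d)=O(\sqrt c)$, so (5) applies.

Given $|g_1|>s$, the mean of $g_1^2$ is $O(\ell)=o(\sqrt d)$. By the central limit theorem for $\sum_{i\ge2}g_i^2$, both probabilities in the fraction are $1/2+o(1)$. The left side is therefore $(1+o(1))\lambda e^{bt}/k$. Raising its complement to the power $k$ gives the formula for $\pi_t(z)$. ∎

The bound on $\psi_W$ gives $G(K_W),G_-(K_W)\ge e^{-2\lambda}$ for every $W$. We record the consequences
$$\mathbb Q'\le e^{2\lambda n}\mathbb P_0,\qquad Z:=\mathbb Q'(x_0\in K_W)\ge e^{-2\lambda},\qquad \mathbb Q\le O(1)\,\mathbb Q'.\tag{6}$$
Under $\mathbb Q'$, the applicant has law $G_-$, and $(x_0,\xi)$ is independent of $(W,\mathcal D)$.

## B.2 Proof of Lemma 5

We first show that, for $\|u\|,\|u'\|\le1$ and $s\ge2$,
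$$N\big(\{|\langle u,z\rangle|\le s\}\,\triangle\,\{|\langle u',z\rangle|\le s\}\big)\le4s\phi(s)\|u-u'\|.\tag{7}$$
Let $\chi$ be a smooth distribution function that vanishes on $(-\infty,s]$. With $u_\rho=(1-\rho)u+\rho u'$,
$$\mathbb E|\chi(\langle u',z\rangle)-\chi(\langle u,z\rangle)|\le\int_0^1\mathbb E\big[\chi'(\langle u_\rho,z\rangle)\,|\langle u'-u,z\rangle|\big]d\rho.$$

The integrand vanishes if $u_\rho=0$. Otherwise, take $y\ge s$ and put $w=y/\|u_\rho\|\ge s$. The density of $\langle u_\rho,z\rangle$ at $y$ is $w\phi(w)/y$. Given this value, the mean of $|\langle u'-u,z\rangle|$ is at most $(w+1)\|u-u'\|$. Since $w^2\phi(w)$ decreases for $w\ge2$, the product of these two quantities is at most $2s\phi(s)\|u-u'\|$.

Because $\chi'$ integrates to one, the same bound holds for the integrand. Letting $\chi\to\mathbf 1_{(s,\infty)}$ and adding the two tails proves (7).

Now define
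$$F(W,\mathcal D)=\int\omega(\mathcal D,x)\mathbf 1\{\|z\|_W\le s_{v(t)}\}\,G_-(dx),$$
and let $\bar F(\mathcal D)$ be its mean over $W\sim\mu^k$. The lemma asserts that $\mathbb E_{\mathbb Q'}|F-\bar F|=o(\gamma)$.

By (5), $s_t\phi(s_t)=O(\gamma\ell/k)$. Apply (7) for each fixed $t$, sum over the $k$ vectors, and use Cauchy–Schwarz. This shows that $F(\cdot,\mathcal D)$ is $\Lambda$-Lipschitz with $\Lambda=O(\gamma\ell/\sqrt k)$.

Under $\mathbb P_0$, the variables $W$ and $\mathcal D$ are independent. Jensen's inequality, (6) and (G2) therefore give, for every $y>0$,
$$\mathbb E_{\mathbb Q'}|F-\bar F|\le\frac1y\log\Big(e^{2\lambda n}\,\mathbb E_{\mathbb P_0}e^{y|F-\bar F|}\Big)\le\frac{2\lambda n+\log2}{y}+\frac{y\Lambda^2}{2d}.$$
Optimizing over $y$ and using (2) bounds this by
$$O\Big(\gamma\sqrt{(\gamma n+1)\ell^2/(kd)}\Big)=O(\gamma\sqrt c).\qquad∎$$

## B.3 Proof of Lemma 6

Let
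$$\mathcal G=\{W:|\log\psi_W(t)+\lambda e^{bt}|\le\delta^2\text{ for }t=-1,0,1\}.$$
Lemma 4 gives $\int\pi_t\,dN=\exp(-\lambda e^{bt})+o(1)$, which is bounded away from zero. Lemma 5, with $\omega=1$ and constant $v$, gives $\mathbb E_{\mathbb Q'}|\psi_W(t)-\int\pi_t\,dN|=o(\gamma)$. Markov's inequality and (6) then give $\mathbb Q(W\notin\mathcal G)=o(\gamma)$.

Fix $W\in\mathcal G$ and put $g(t)=\log\psi_W(t)+\lambda+\theta t$. This function is concave by (G3). For $|t|\le1$,
$$|\lambda e^{bt}-\lambda-\theta t|\le\lambda b^2\le\delta^2.$$
So $|g|\le2\delta^2$ at $-1,0,1$, and concavity gives
$$-2\delta^2\le g\le6\delta^2\quad\text{on }[-1,1].\tag{8}$$

Under $P_W$, the density of $t$ is proportional to $\phi(t)e^{g(t)}$. Its maximum is at most $e^{1/2+8\delta^2}<2$ times its minimum. Thus $P_W(f=1)\in[1/3,2/3]$, and the conditional density on each half of $[-1,1]$ lies in $[1/2,2]$. It follows that
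$$(P_W)_-(t>-\delta)\le2\delta,\qquad \nu:=P_W(\cdot\mid0\le t\le\delta)\le\tfrac2\delta(P_W)_+.$$

It remains to bound $\mathcal T_1((P_W)_-,\nu)$. Given $t$, the law $N_t$ of $z$ is $N$ conditioned on $\|z\|_W\le s_t$. Its relative entropy is $-\log\psi_W(t)$.

Let $(Z_0,Z_1)$ be the optimal quadratic coupling of $N_t$ and $N_{t'}$, and put $\bar t=(t+t')/2$. The midpoint satisfies $\|(Z_0+Z_1)/2\|_W\le s_{\bar t}$, so its law has relative entropy at least $-\log\psi_W(\bar t)$. By (G4) and (8),
$$\tfrac18\mathbb E\|Z_0-Z_1\|^2\le g(\bar t)-\tfrac12g(t)-\tfrac12g(t')\le8\delta^2.$$
Hence $\mathcal T_1(N_t,N_{t'})\le8\delta$.

Average over independent $t$ and $t'$, drawn from the first marginals of $(P_W)_-$ and $\nu$. Convexity of $\mathcal T_1$ gives
$$\mathcal T_1((P_W)_-,\nu)\le\mathbb E(t'-t)+8\delta\le C_{\min}(P_W)+9\delta.\qquad∎$$

## B.4 Proof of Theorem 7

Fix a rule. Let $\mathsf{Ch}$ and $\mathsf{Inv}$ be the events that it returns a cheap recourse and an invalidated recourse, respectively. Define
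$$B=\mathsf{Ch}\cap\{t_0\le-\delta,\ z_0\in T\},\qquad S=\{\|z_0\|_W\le r+a\delta/2\}.$$
Lemmas 4 and 6, together with (6), give $\mathbb Q(B)\ge\mathbb Q(\mathsf{Ch})-2\delta-o(1)$.

*Step 1: the rule cannot select the applicants who pass the new test.* The event $B$ depends only on $(\mathcal D,x_0,\xi)$. Let $\omega(\mathcal D,x_0)$ be its probability over $\xi$.

Note that $r+a\delta/2=s_{-\delta/2}$, so $B\cap S$ implies $x_0\in K_W$. Applying Lemma 5 with $v(t)=t$ and with $v=-\delta/2$ gives
$$Z\,\mathbb Q(B)=\mathbb E_{\mathbb Q'}\!\int\omega\,\pi_t(z)\,dG_-+o(\gamma),$$
$$Z\,\mathbb Q(B\cap S)=\mathbb E_{\mathbb Q'}\!\int\omega\,\pi_{-\delta/2}(z)\,dG_-+o(\gamma).$$

Wherever $\omega>0$, we have $t\le-\delta$ and $z\in T$. There Lemma 4 gives
$$\log\frac{\pi_t(z)}{\pi_{-\delta/2}(z)}\ge\lambda(e^{-b\delta/2}-e^{-b\delta})-o(\gamma)\ge\frac{\lambda b\delta}3-o(\gamma)\ge\frac\gamma\delta,$$
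because $\lambda b\delta=4\gamma/\delta$. Since $1/Z=O(1)$ and $1-e^{-y}\ge y/(1+y)$,
$$\mathbb Q(B\setminus S)\ge\frac\gamma{\gamma+\delta}\,\mathbb Q(B)-o(\gamma).$$

*Step 2: a short move does not help an applicant who fails the test.* Under $\mathbb Q$, condition on $(\mathcal D,x_0,\xi)$ in $B$. This fixes $w=z^{\rm CF}-z_0$, and $\|w\|\le R$.

The conditional law of $W$ is $\mathcal N(0,I_{kd}/d)$ restricted by the constraints $\|u_i\|\le1$ and $|\langle u_i,z\rangle|\le s_t$, for all $i$ and all observed points $(t,z)$. These constraints define a symmetric convex set with nonempty interior. So each $\langle u_i,w\rangle$ has mean zero, and (G2) applies.

By a union bound, the conditional probability that $\|w\|_W\ge a\delta/2$ is at most
$$2k\exp\Big(-\frac{da^2\delta^2}{8R^2}\Big)=2k\exp\Big(-\frac{b^2\delta^2\ell^2}{8c^2r^2}\Big)\le2ke^{-2\ell}=\frac{2\gamma^2}k=o(\gamma).$$

*Step 3: conclusion.* On $B\setminus S$, if $\|w\|_W<a\delta/2$, then $\|z^{\rm CF}\|_W>r$. By (3), the recourse is invalidated. Hence
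$$\mathbb Q(\mathsf{Inv})\ge\frac\gamma{\gamma+\delta}\big(\mathbb Q(\mathsf{Ch})-2\delta-o(1)\big).\tag{9}$$

Let $\Pi$ be the law of $(P_W,h'_W)$ under $\mathbb Q(\cdot\mid W\in\mathcal G)$. It does not depend on the rule. By Lemma 6, this conditioning changes every probability by $o(\gamma)$. So (4) holds for small $c$.

A $\gamma$-valid rule has $\mathbb E_\Pi r_{\rm ivd}\le\gamma$. Rearranging (4) proves the last claim. ∎

## B.5 Proof of Theorem 8

A rule may ignore data, so take $n=\lfloor cp/\gamma\rfloor$. Since $p\ge1/c$ and $\ell^2\le d$, condition (2) holds with $k=p$. Let $E=\{\mathcal D\cup\{x_0\}\subset K_W\}$, so that $\mathbb P_0(E)\ge e^{-2\lambda(n+1)}$.

Fix any rule and any value of $(\mathcal D,x_0,\xi)$. Viewed as sets of $W$, the events
$$E,\qquad E\cap\mathsf{Ch},\qquad E\setminus\mathsf{Inv}$$
are polyhedra in $\mathbb R^{kd}$ with at most $2k(n+2)$ constraints. For the last event this follows from (3). By (V1), all such polyhedra, together with their intersections with the fixed set $\mathcal G$, form a class of VC dimension $(kdn)^{O(1)}$.

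Apply (V2) to this class and $\mu^k$, with $\zeta=c\gamma e^{-2\lambda(n+1)}$. The resulting multiset does not depend on the rule. Its size $M$ satisfies
$$\log M=O\Big(\gamma n+\log\frac{pd}{c\gamma}\Big)=O(cp+\log p),$$
where we used $1/c\le p$ and $\log(d/\gamma)\le cp$. Thus $M\le2^p$ for small $c$.

In $\mathbb P_0$, replace $\mu^k$ by the uniform law on this multiset. Integrating over $(\mathcal D,x_0,\xi)$ shows that the probabilities of the three events above, and of $E\cap\{W\in\mathcal G\}$, change by at most $\zeta$.

After conditioning on $E$, the probabilities of $\mathsf{Ch}$, $\mathsf{Inv}$ and $\{W\in\mathcal G\}$ therefore differ from their values under $\mathbb Q$ by $O(c\gamma)=o(\gamma)$. So (9) and the probability bound of Lemma 6 remain true. Given $W$, the rule's input still has the law of Section 3. Conditioning on $W\in\mathcal G$, as before, proves (4). ∎

## B.6 Proof of Corollary 9

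The recourse $(0,z_0)$ has score $\eta$ and cost $|t_0|\le1\le R$, so it is always cheap. With $\gamma=1/2$, inequality (4) gives
$$\mathbb E_\Pi r_{\rm ivd}\ge\frac{1-3\delta}{1+2\delta}\ge1-5\delta.$$
Some instance attains at least this value. The distribution of $r_u$ depends on the population but not on the update, which gives the second claim. ∎

## B.7 Proof of Proposition 10

Condition on which calibration points are accepted. The number of points of $\mathcal D_+$ that $f'$ rejects is stochastically dominated by $\mathrm{Bin}(n_+,\epsilon)$. So $\mathbb P(h'\notin\mathcal V)\le\gamma/2$.

The applicant and the rejected calibration points are i.i.d. from $P_-$ and independent of $\mathcal D_+$. Hence $J$ is uniform given $\mathcal D_+$ and $(x_1,\dots,x_m)$. These variables determine $\mathcal V$ and the solution in step 4. If $h'\in\mathcal V$, at most a $\gamma/2$ fraction of the $y_j$ are invalidated. Adding the two probabilities gives $r_{\rm ivd}\le\gamma$. ∎

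## B.8 Proof of Theorem 11

Let $\nu\le\kappa P_+$ attain $C_\kappa(P)$. For the analysis only, draw $y_j^*$ given $x_j$ from an optimal coupling of $P_-$ and $\nu$, independently for each $j$. Given $m$, the $y_j^*$ are i.i.d. from $\nu$, and $J$ remains uniform given these additional variables.

Let $\Omega$ be the event that $n_+,m\ge n/8$ and that the conclusion of (V3) holds for the rejection regions of $\mathcal H$, both for $\mathcal D_+$ and for $(y_j^*)$. For large $c_1$, Chernoff's inequality and (V3) give $\mathbb P(\Omega)\ge1-\beta$.

On $\Omega$, we have $\mathbb P(\mathrm{Bin}(n_+,\epsilon)>2\alpha n_+)\le e^{-\alpha n_+/3}\le\gamma/2$, so $q\le2\alpha n_+$. Let $A$ be the rejection region of any member of $\mathcal V$. The conclusion of (V3) gives $P_+(A)\le4\alpha$, and hence $\nu(A)\le4\kappa\alpha$. Applying it to $(y_j^*)$, at most a $6\kappa\alpha=\gamma/2$ fraction of these points lie in $A$. Thus $(y_j^*)$ is feasible on $\Omega$, and
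$$\mathbb E\big[\|y_J-x_J\|\mathbf 1_\Omega\big]=\mathbb E\Big[\frac{\mathbf 1_\Omega}m\sum_j\|y_j-x_j\|\Big]\le\mathbb E\Big[\frac1m\sum_j\|y_j^*-x_j\|\Big]=C_\kappa(P).$$

For the logistic model with $\Delta<\infty$, write $x_j=(t_j,z_j)$. The points $(\Delta,z_j)$ are always feasible by Assumption 1. Their costs satisfy $|t_j|+\Delta\le\|y_j^*-x_j\|+\Delta$. Using this comparison outside $\Omega$ bounds the expected cost by $C_\kappa(P)+\beta\Delta$. ∎

## B.9 Proof of Theorem 12

For part 1, consider the rule that returns $(0,z_0)$ with probability $\gamma$ and $(\Delta,z_0)$ otherwise. It is $\gamma$-valid by Assumption 1, and its extra cost is $(1-\gamma)\Delta$.

Conversely, take any $\gamma$-valid rule. By Theorem 7 or Theorem 8, there is a $\delta$-benign $P_W$ on which it returns a cheap recourse with probability at most $\gamma+4\delta$. Every outcome costs at least $|t_0|$. An outcome that is not cheap is an abstention, has $t^{\rm CF}\ge\Delta$, or has cost greater than $R\ge\Delta+1$. Since $|t_0|\le1$, it costs at least $|t_0|+\Delta$ in each case. Taking expectations gives the lower bound.

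For part 2, run Algorithm 1 with $\epsilon=0$. It is $\gamma$-valid by Proposition 10. Apply Theorem 11 with $\kappa=2/\delta$ and $\beta=\delta$. For $\mathcal H_k$, formula (1) and (V1) give $V=O(kd\log k)$. For a class of at most $2^p$ updates, both $\log|\mathcal H|$ and $\log(1/\gamma)$ are at most $p$. In either case, $n\ge n_{\rm high}$ meets the sample size condition when $c'$ is large enough in terms of $\delta$. On every $\delta$-benign population, the expected cost is then at most $C_{\min}(P)+9\delta+\delta\Delta$. ∎
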